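# The Doubling Dimension of Relational Data and Its Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a coreset for relational data can be bounded in terms of the doubling dimension of the join. However, the join is never materialized, and the known algorithms for estimating this dimension read all the points. In this paper, we ask how well the doubling dimension of an acyclic join can be approximated from its tables. For $s$ tables with at most $N$ tuples each, let $M=sN$. We give a deterministic $O(\log M)$-approximation whose running time is quadratic in $N$. No polynomial-time algorithm has ratio $o(\log M)$ unless $\mathrm{FPT}=\mathrm{W}[1]$, and the quadratic time is necessary under the Orthogonal Vectors Hypothesis. More generally, under Gap-ETH, the best ratio attainable in time $M^\tau$ is $\Theta(\log M/\log\tau)$. We also characterize the classes of acyclic schemas that admit a constant ratio. The algorithm rests on a structural result: a join of large doubling dimension contains a Cartesian product of large doubling dimension.

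## 1 Introduction

Many algorithms for high-dimensional data are efficient because the data has a low intrinsic dimension. The usual measure is the **doubling dimension** $\rho$ [10]: every subset of the data splits into $2^\rho$ parts of at most half its diameter. For an explicit point set, this assumption can be checked, since $\rho$ can be approximated within a constant factor in polynomial time [9, 11].

Relational data is stored in $s$ tables. The actual point set $P$ is their join, which may have $N^s$ points. Chen, Yang, Huang and Ding [4] build coresets for $P$ without materializing it. For Lipschitz losses and additive error $\epsilon\cdot\operatorname{diam}(P)$, their coreset has size $\big(2^{O(\log^2 s)}/\epsilon\big)^{\rho}$. The guarantee is thus exponential in a parameter of a set that is never seen. **Can we tell from the tables whether their join has a low doubling dimension?**

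To see the difficulty, take $s$ tables with one feature each and no shared features. If every table is $\{0,1\}$, the join is a hypercube and $\rho=\Theta(s)$. If the $i$-th table is $\{0,4^i\}$, the join resembles a Cantor set and $\rho=1$. The two instances have the same table sizes, the same table dimensions, and the same join size. Shared features add a second difficulty. They make the local geometry vary from place to place, and $\rho$ is determined by the worst of exponentially many places.

### 1.1 Our Contributions

Let $M=sN$. Let $W\le N$ be the largest number of distinct combinations of join keys in one table.

**An approximation algorithm (Theorem 1).** We approximate $\rho$ within a factor $O(\log(sW))$ in time quadratic in $N$. The ratio does not depend on the number of features or on their numerical range. With more time, the ratio decreases.

**Matching lower bounds (Theorem 2).** In terms of $M$, both the ratio and the time are optimal under standard hypotheses. The table omits factors polynomial in $s$, the number of features, and the bit length.

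| Time | Ratio achieved | Ratio excluded | Hypothesis |
|---|---|---|---|
| $N^{2-\epsilon}$ | $s\log N$ (by counting) | $M^{o(1)}$ | Orthogonal Vectors |
| $N^2$, or any larger polynomial | $O(\log M)$ | $o(\log M)$ | $\mathrm{FPT}\ne\mathrm{W}[1]$ |
| $M^\tau$, for $\tau$ between a large constant and $M^{1/5}$ | $O(\log M/\log\tau)$ | $c\log M/\log\tau$, for some $c>0$ | Gap-ETH |

Moreover, every constant ratio is NP-hard, even when the tables have two columns and are joined on a single key. These bounds concern checking the low-dimension assumption. They do not prevent one from running the construction of [4] with a chosen coreset size.

**A dichotomy (Theorem 3).** Assume $\mathrm{FPT}\ne\mathrm W[1]$. A recursively enumerable class of acyclic schemas admits a constant ratio in polynomial time exactly when the features of each connected component are covered by a bounded number of tables. In that case each component is small enough to materialize.

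### 1.2 Other Related Works

For $n$ explicit points, Har-Peled and Mendel [11] approximate $\rho$ within a constant factor in $2^{O(\rho)}n\log n$ expected time; see [12] for a recent variant. Gottlieb and Krauthgamer [9] showed that exact computation is NP-hard. Recent algorithms for summarizing and clustering joins [1, 7, 8] treat the schema as fixed and do not estimate $\rho$. We are not aware of earlier work on estimating $\rho$ for joins.

The natural baseline is to count the join, which takes near-linear time. If $\Phi$ is the ratio of the largest to the smallest distance in $P$, the standard packing bound gives
$$\log|P|\,/\,\lceil\log 2\Phi\rceil\le\rho\le\log|P|.$$
So counting has ratio $O(\min\{\log\Phi,\ s\log N\})$. This is already $O(\log M)$ when $\Phi$ is polynomial in $M$, and our lower bound shows that this order is optimal there (Remark 2). In general, counting can be off by a factor $s$, as in the Cantor example, while our ratio is independent of $\Phi$.

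Our reductions use the gap results of Zuckerman [20] and Lin [13], and the amplification by random sampling of [19, 3]. The encoding of cliques by words follows the consensus string reduction of Lyngsø and Pedersen [14]. Following several join results simultaneously resembles the ambiguity tests for automata [17], for which quadratic lower bounds are also known [6].

## 2 Preliminaries

The input consists of $s\ge2$ tables $T_1,\dots,T_s$ with nonempty feature sets $D_1,\dots,D_s$, which form the **schema**. There are $d$ features in total. The largest table has $N$ tuples, and the entries are integers of at most $b$ bits. The join is
$$P=\{p\in\mathbb R^d \mid p[i]\in T_i\text{ for all } i\in[s]\},$$
where $p[i]$ is the projection of $p$ onto $D_i$. Distances are Euclidean, $\mathbb B(x,R)$ is a closed ball, and logarithms have base $2$.

We assume that the schema is **acyclic**. That is, the tables are the nodes of a *join tree* $\mathcal T$, in which the tables containing any given feature form a connected subtree [2]. A choice of one tuple per table then forms a point of $P$ if and only if adjacent tuples agree on their shared features.

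A feature is a *key feature* if it occurs in at least two tables. We write $\mathrm{key}_i(p)$ for the projection of $p[i]$ onto the key features of $T_i$. Then $W\ge1$ is the largest number of distinct keys among the tuples of one table.

**Definition 1 (Doubling Dimension).** For a finite set $X\subset\mathbb R^d$, $\rho(X)$ is the smallest $\rho\ge0$ such that every $S\subseteq X$ can be partitioned into at most $2^\rho$ parts of diameter at most $\operatorname{diam}(S)/2$.

The definition by balls centered at data points differs from this one by a factor of at most $2$, which affects none of our theorems. We write $\rho=\rho(P)$. An algorithm has **ratio** $\alpha$ if its output lies in $[\rho,\alpha\rho]$. The following facts are immediate.

**Claim 1.** The dimension does not increase when we pass to a subset. Every $S\subseteq X$ splits into at most $2^{j\rho(X)}$ parts of diameter at most $2^{-j}\operatorname{diam}(S)$. A subset of a line has dimension at most $1$. A set of $k$ standard basis vectors has dimension $\log k$.

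We bound the dimension from below by exhibiting Cartesian products.

**Lemma 1.** Let $Q=Q_1\times\cdots\times Q_m$, $\lambda>0$ and $a\ge1$. Suppose that for each $i$ there is $R_i>0$ such that distinct points of $Q_i$ have distance in $[R_i,aR_i]$ and $\log|Q_i|\ge R_i^2/\lambda$. Then, with $H=\sum_iR_i^2/\lambda$,
$$\rho(Q)\ge \frac{H}{8\lceil\log 3a\rceil}.$$

*Proof.* Fix $x\in Q$ and let $X$ be uniform in $Q$. For a given $i$, put $y=2^{-R_i^2/(4\lambda)}$ and $\pi=1/|Q_i|$, so that $\pi\le\min\{1/2,y^4\}$. Then
$$\mathbb E\,2^{-\|X_i-x_i\|^2/\lambda}\le\pi+(1-\pi)y^4\le\min\{2y^4,(1+y^4)/2\}\le y.$$
For the last step, $2y^4\le y$ when $y\le3/4$, and $1-2y+y^4=(1-y)(1-y-y^2-y^3)\le0$ when $3/4\le y\le1$.

By independence, $\mathbb E\,2^{-\|X-x\|^2/\lambda}\le2^{-H/4}$. Markov's inequality gives $\Pr[\|X-x\|^2\le\lambda H/8]\le2^{-H/8}$.

Since $\operatorname{diam}(Q)\le a\sqrt{\lambda H}$, Claim 1 splits $Q$ into at most $2^{\lceil\log3a\rceil\rho(Q)}$ parts of diameter at most $\sqrt{\lambda H}/3$. Each part has probability at most $2^{-H/8}$, and the lemma follows. $\square$

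## 3 Estimating the Dimension via Frames

In this section we show that $\rho$ is governed by two kinds of products inside $P$. In the first kind, each factor comes from a connected group of tables. In the second kind, all keys are fixed and each factor comes from one table. Section 3.1 gives the algorithm, taking an estimate for the second kind as given. Section 3.2 supplies that estimate.

We assume $P\ne\emptyset$. We root $\mathcal T$ and make it binary: if a node $i$ has more than two children, we attach them through a chain of new nodes, each holding the projection of $T_i$ onto its key features. This preserves $P$ and $W$, and it at most doubles $s$. In this section, $s$ denotes the new number of nodes.

As in [4], we assign each feature to one node containing it, which gives disjoint sets $\hat D_i\subseteq D_i$. For $I\subseteq[s]$, let $\|x\|_I$ be the norm of the projection of $x$ onto $\hat D_I=\bigcup_{i\in I}\hat D_i$.

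### 3.1 The Algorithm

**Our high-level idea.** Consider a set $S\subseteq P$ of diameter $\Delta$ and a point $p\in S$. For any $q\in S$, we can remove fewer than $m$ nodes of $\mathcal T$ so that each remaining piece contributes at most $\Delta^2/m$ to $\|q-p\|^2$. Naming these nodes and their keys costs $O(m\log(sW))$ bits. Once the keys are fixed, the pieces vary independently. If many pieces vary substantially, we obtain a product with many factors at a common scale. Otherwise, we have nearly located $q$. The largest such product can be found by dynamic programming.

**Definition 2 (Block and Cell).** For $Z\subseteq[s]$, the *blocks* of $Z$ are the connected components of $\mathcal T-Z$. A *cell* of $Z$ is a set
$$\{q\in P\mid \mathrm{key}_i(q)=\mathrm{key}_i(p)\text{ for all }i\in Z\},\qquad p\in P.$$
A cell of $Z=[s]$ is called *full*. We let $\rho_0$ be the largest doubling dimension of a full cell.

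**Claim 2.** Call the blocks of $Z$ and the singletons $\{i\}$, $i\in Z$, *units*. For each unit $I$, choose a point $q_I$ in one fixed cell of $Z$. Then this cell contains a point $q$ with $q[i]=q_I[i]$ for every unit $I$ and every $i\in I$.

Indeed, an edge between different units has an endpoint $i\in Z$. The features shared along this edge are key features of $T_i$, and all points of the cell agree on them.

For a scale $\delta\in\{2^j\mid j\in\mathbb Z\}$, define the rounded squared distance
$$w_I(p,q)=\sum_{i\in I}\big\lfloor s\|p-q\|_{\{i\}}^2/\delta\big\rfloor.$$

**Definition 3 (Frame).** For $t\ge2$, a *$t$-frame* consists of a scale $\delta$, a set $Z\subseteq[s]$, and points $p_1,\dots,p_t$ in one cell of $Z$. A block $I$ is *spread* if $s\le w_I(p_j,p_{j'})\le1024s$ for all $j\ne j'$. We let $g_t$ be the largest number of spread blocks in a $t$-frame.

Rounding loses at most $s$ in total. Therefore
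$$2\delta\le\|p-q\|_I^2\le1024\delta\ \Longrightarrow\ s\le w_I(p,q)\le1024s\ \Longrightarrow\ \delta\le\|p-q\|_I^2\le1025\delta.\tag{1}$$
We also define
$$E_t=64\,g_t\log(sW+1)+(128\,g_t+1)\log(t-1).$$

> **Algorithm 1: Frame Estimate**
>
> **Input:** The tables $T_1,\dots,T_s$ and an integer $t\ge2$.
>
> 1. Compute a number $H^*$ with $H^*/40\le\rho_0\le513H^*$ (Section 3.2).
> 2. Compute $g_2,\dots,g_t$ by dynamic programming over $\mathcal T$ (Appendix D).
>
> **Return** $\hat\rho=1026H^*+\min\{E_2,\dots,E_t\}$.

**Theorem 1.** Algorithm 1 is deterministic, has ratio $O\big(1+\frac{\log(sW)}{\log t}\big)$, and runs in time $N^t s^{O(t^2)}\operatorname{poly}(d,b)$. In particular, $t=2$ gives ratio $O(\log(sW))$ in time $N^2\operatorname{poly}(s,d,b)$.

The theorem follows from the next lemma.

**Lemma 2.** For every $t\ge2$,
$$\max\Big\{\rho_0,\ \frac{g_t\log t}{56}\Big\}\le\rho\le2\rho_0+E_t.$$

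*Proof.* Write $g=g_t$. Clearly $\rho_0\le\rho$. Take a frame with $g$ spread blocks. For each spread block $I$, let $Q_I$ be the projection of $\{p_1,\dots,p_t\}$ onto $\hat D_I$. By Claim 2, $P$ contains an isometric copy of $\prod_IQ_I$. By (1), Lemma 1 applies with $R_I=\sqrt\delta$, $a=33$ and $\lambda=\delta/\log t$. It gives $\rho\ge(g\log t)/56$.

For the upper bound, let $S\subseteq P$ have diameter $\Delta>0$, and fix $p\in S$. Put $m=64g+1$ and $\theta=\Delta^2/m$. Choose the scale $\delta$ with $\theta/256<\delta\le\theta/128$.

*Cutting the tree.* For $q\in S$, give node $i$ the weight $\|q-p\|^2_{\{i\}}$. The total weight is at most $m\theta$. We build a set $Z$ from the leaves upward. The *region* of a node consists of itself and the descendants reachable from it without entering $Z$. We add a node to $Z$ if its region has weight greater than $\theta$.

The regions of the added nodes are disjoint, so $|Z|\le m-1=64g$. Every block is the region of its top node, and hence has weight at most $\theta$. That top node is the root or a child of a node of $Z$. So there are at most $128g+1\le2m$ blocks.

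Call $\{(i,\mathrm{key}_i(q))\mid i\in Z\}$ the *type* of $q$. There are at most $(sW+1)^{64g}$ types. Let $K\subseteq S$ be the set of points of one type. It lies in one cell of $Z$. By the triangle inequality through $p$, any $q,q'\in K$ satisfy
$$\|q-q'\|_I^2\le4\theta<1024\delta\quad\text{for every block }I.\tag{2}$$

*The blocks.* Call a block $I$ *rich* if $K$ contains $t$ points whose pairwise values of $\|\cdot\|_I^2$ are at least $2\delta$. Choose such points for every rich block. For each $j\in[t]$, Claim 2 combines the $j$-th points of all rich blocks into one point $p_j$ of the cell. By (1) and (2), all rich blocks are spread in the resulting frame. So at most $g$ blocks are rich.

For any other block $I$, a maximal subset of $K$ with pairwise $\|\cdot\|_I^2\ge2\delta$ has at most $t-1$ points. Assign each point of $K$ to its nearest member of this subset under $\|\cdot\|_I$. Two points with the same assignment satisfy $\|q-q'\|_I^2\le8\delta\le\theta/16$.

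*The nodes of $Z$.* Fix $q_0\in K$. For $q\in K$, the point that follows $q$ on $Z$ and $q_0$ elsewhere belongs to the full cell of $q_0$. Thus the projection of $K$ onto $\hat D_Z$ is isometric to a subset of a full cell. It therefore splits into at most $2^{2\rho_0}$ parts of diameter at most $\Delta/4$.

Now group the points of $S$ by their type, their assignments, and their part on $\hat D_Z$. There are at most
$$(sW+1)^{64g}\,(t-1)^{128g+1}\,2^{2\rho_0}=2^{2\rho_0+E_t}$$
groups. Two points of one group have squared distance at most
$$g\cdot4\theta+2m\cdot\frac{\theta}{16}+\frac{\Delta^2}{16}\le\frac{\Delta^2}{16}+\frac{\Delta^2}{8}+\frac{\Delta^2}{16}=\frac{\Delta^2}{4}.\qquad\square$$

*Proof of Theorem 1.* Lemma 2 gives $\hat\rho\ge\rho$ and $H^*\le40\rho$. If $g_t\ge1$, then
$$E_t\le g_t\big(64\log(sW+1)+129\log t\big)\le56\rho\Big(\frac{64\log(sW+1)}{\log t}+129\Big).$$
Otherwise, let $r\le t$ be the first index with $g_r=0$, so that $E_r=\log(r-1)$. If $r=2$, then $E_r=0$. If $r>2$, then $g_{r-1}\ge1$, and Lemma 2 gives $E_r\le56\rho$. The running time is analyzed in Appendix D. $\square$

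**Remark 1.** We can also increase $t$ until $g_t=0$. Since $g_t\ge1$ implies $t\le2^{56\rho}$, this gives a constant ratio in time $M^{2^{O(\rho)}}\operatorname{poly}(d,b)$. The exponent must grow exponentially with $\rho$ under Gap-ETH. Indeed, the proof of Theorem 2(c) shows that separating $\rho\le2\log t$ from $\rho=\Omega(\log M)$ takes time $M^{\Omega(t)}$.

### 3.2 The Full Cells

For a node $i$ and a key $\kappa$, let $X_{i,\kappa}$ be the projection onto $\hat D_i$ of the tuples of $T_i$ with key $\kappa$. Adjacent tables share only key features, so the full cell of $p$ is $\prod_iX_{i,\mathrm{key}_i(p)}$. We therefore need the dimension of a product of explicit sets. The Cantor example shows that we cannot simply add the dimensions of the factors.

**High-level idea.** We fix an exchange rate $\lambda$ between squared length and bits. A factor contributes $R^2/\lambda$ if it has at least $2^{R^2/\lambda}$ well-separated points in a ball of radius about $R$. Contributions at the same rate add up by Lemma 1, even if their radii differ. We then take the best rate.

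Let $X=X_1\times\cdots\times X_m$, where each $X_i$ is a nonempty finite set of integer points. Below, $R$ ranges over the integer powers of $2$, and $\lambda$ over the integer powers of $4$. For each $i$ and $R$, fix a maximal subset of $X_i$ with pairwise distances greater than $R/4$. For $x\in X_i$, let $Q_i(x,R)$ consist of the points of this subset within distance $5R/4$ of $x$. Define
$$R_i(\lambda)=\max\big\{R\ \big|\ \log|Q_i(x,R)|\ge R^2/\lambda\text{ for some }x\in X_i\big\},$$
with $R_i(\lambda)=0$ if there is no such $R$. Finally, let
$$H(X)=\max_\lambda\sum_iR_i(\lambda)^2/\lambda.$$

**Lemma 3.** $H(X)/40\le\rho(X)\le513\,H(X)$.

The proof is in Appendix A. Step 1 of Algorithm 1 takes $H^*$ to be the maximum of $H$ over all full cells. For a fixed $\lambda$, the $i$-th summand depends only on $\mathrm{key}_i(p)$. So computing $H^*$ amounts to maximizing a sum of tuple weights over an acyclic join, once for each relevant $\lambda$.

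## 4 Lower Bounds

We use the following hypotheses besides $\mathrm{FPT}\ne\mathrm W[1]$.

- **Gap-ETH** [5, 15]. There are $\epsilon,\gamma>0$ with the following property. For 3-CNF formulas with $v$ variables and $O(v)$ clauses, no randomized $O(2^{\gamma v})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates more than an $\epsilon$ fraction of the clauses.
- **Orthogonal Vectors Hypothesis (OVH)**, which follows from SETH [18]. For every $\epsilon>0$ there is $C$ such that no $O(n^{2-\epsilon})$-time algorithm decides, given sets $X,Y$ of $n$ vectors in $\{0,1\}^{C\log n}$, whether some $x\in X$ is orthogonal to some $y\in Y$.

A *star* is a schema of two-column tables that all share one column and have distinct second columns. As usual in parameterized complexity, $o(\cdot)$ in part (b) means convergence at a computable rate. We call an integer function $t(M)$ *regular* if it is nondecreasing and polynomial-time computable, and if $t(2M)\le2t(M)$ and $t(M)\le M^{1/4}$ for large $M$.

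**Theorem 2.** The following hold for approximating the doubling dimension of an acyclic join. Parts (a)–(c) hold even for stars.

- **(a)** Achieving any constant ratio is NP-hard.
- **(b)** Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm has ratio $o(\log M)$.
- **(c)** Under Gap-ETH, there are $c,t_0>0$ such that for every regular $t\ge t_0$, no algorithm has ratio $c\log M/\log t(M)$ and running time $M^{c\,t(M)}$, even on inputs with $d,b\le M$.
- **(d)** Under OVH, for every $\epsilon>0$, no algorithm has ratio $M^{o(1)}$ and running time $N^{2-\epsilon}\operatorname{poly}(s,d,b)$.

A schema is *connected* if its tables cannot be divided into two nonempty groups that share no feature. Its *cover number* is the smallest number of tables that together contain all its features.

**Theorem 3.** Let $\mathcal C$ be a recursively enumerable class of acyclic schemas. If the connected components of its members have bounded cover number, an absolute constant ratio is achievable on $\mathcal C$ in polynomial time. Otherwise, unless $\mathrm{FPT}=\mathrm W[1]$, no constant ratio is achievable on $\mathcal C$ in polynomial time, even with an extra time factor that is any computable function of the schema.

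**High-level idea.** We let the locations in $P$ represent candidate solutions of a hard problem, and we let the local dimension measure their quality. The obstacle is that the set of candidates could itself have a large dimension. We avoid this by writing each letter of a candidate at its own scale.

Let $\Omega$ be a finite set, and let $\phi_1,\dots,\phi_h:\Omega\to\{0,\dots,B\}^d$ be maps, called *layers*, with $B\ge1$. A *fiber* of layer $j$ is the set of values of $\phi_j$ on the elements with prescribed values of $\phi_1,\dots,\phi_{j-1}$.

**Lemma 4.** Let $\Lambda=16dB$, $p(\omega)=\sum_j\Lambda^{h-j}\phi_j(\omega)$ and $P=p(\Omega)$. If $\rho^*$ is the largest dimension of a fiber, then $\rho^*/2\le\rho(P)\le2\rho^*$.

*Proof.* If $\omega$ and $\omega'$ agree on the first $j-1$ layers, then
$$\Big|\Lambda^{j-h}\|p(\omega)-p(\omega')\|-\|\phi_j(\omega)-\phi_j(\omega')\|\Big|\le\frac{\sqrt d\,B}{\Lambda-1}\le\frac18.\tag{3}$$
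When considering layer $j$, we measure distances in $P$ in units of $\Lambda^{h-j}$.

Let $S\subseteq P$ have at least two points, and choose one preimage for each. Let $j$ be the first layer on which these preimages are not all equal. Their images under $\phi_j$ form a subset of a fiber, with some diameter $\Delta\ge1$. By (3), $\operatorname{diam}(S)\ge7\Delta/8$. Split the images into at most $2^{2\rho^*}$ parts of diameter at most $\Delta/4$. The corresponding parts of $S$ have diameter at most $3\Delta/8\le\operatorname{diam}(S)/2$.

Conversely, let $F$ be a subset of a fiber of layer $j$, with diameter $\Delta\ge1$. For each point of $F$, choose a preimage with the prescribed earlier layers. This gives a subset of $P$ of diameter at most $9\Delta/8$. Split it into at most $2^{2\rho(P)}$ parts of diameter at most $9\Delta/32$. By (3), the corresponding parts of $F$ have diameter at most $13\Delta/32<\Delta/2$. $\square$

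**Definition 4 (List System).** A list system consists of a set $U$ of *items*, a coloring $\chi:U\to[\ell]$, an alphabet $\Sigma$, and lists $A_1(u),\dots,A_v(u)\subseteq\Sigma$ for each item $u$. The item $u$ *accepts* the word $\sigma\in\Sigma^v$ if $\sigma_j\in A_j(u)$ for all $j$. The *value* of the system is the maximum, over all words $\sigma$, of the number of distinct colors among the items accepting $\sigma$.

We call a set of features *independent* if no table contains two of them. A star with $s$ tables has $s$ independent features.

**Lemma 5.** Suppose we are given a list system and a connected schema with $v+\ell$ independent features. In polynomial time we can fill the tables, with $N\le|U||\Sigma|$ and $b=O(v\log(d|U||\Sigma|))$, so that for every $K\ge2$:

- if the value is at least $K$, then $\rho\ge\frac12\log K$;
- if the value is at most $K$, then $\rho\le2\log K$.

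*Proof.* Discard the items that have an empty list. Number the items and the letters by consecutive positive integers, and let $B=\max\{|U|,|\Sigma|\}$. Let $x_1,\dots,x_v,y_1,\dots,y_\ell$ be the independent features, and write $e_x$ for the basis vector of feature $x$.

Apply Lemma 4 to $\Omega=\{(u,\sigma)\mid u\text{ accepts }\sigma\}$ with the layers
$$\phi_j=\sigma_je_{x_j}\quad(j\le v),\qquad\phi_{v+1}=e_{y_{\chi(u)}},\qquad\phi_{v+2}=u\cdot(1,\dots,1).$$
Let the tables be the projections of the resulting set $P$. The coordinate $x_j$ depends only on $(u,\sigma_j)$, and every other coordinate depends only on $u$. Each table contains at most one $x_j$. So it has at most $|U||\Sigma|$ tuples and can be listed directly.

Every coordinate is congruent to $u$ modulo $\Lambda$. Since the schema is connected, all tuples of a join result come from the same item $u$. Its coordinate $x_j$ then encodes a letter of $A_j(u)$. Hence the join is exactly $P$.

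The fibers of layer $v+1$ are sets of basis vectors, and the size of the largest is the value of the system. All other fibers lie on lines. Claim 1 and Lemma 4 give the two bounds. $\square$

The proofs of Theorems 2 and 3 are completed in Appendices B and C.

## 5 Conclusion

Under standard hypotheses, the best polynomial-time ratio for the doubling dimension of an acyclic join is logarithmic in the number of input tuples, whereas it is constant for explicit data. The loss comes from the join keys, since Cartesian products still admit a constant ratio. We have not optimized the constants or evaluated the algorithm experimentally. Our quadratic lower bound uses entries with many bits. It remains open whether the ratio $O(\log(sW))$ is achievable in near-linear time for entries of $O(\log M)$ bits.

## A The Proof of Lemma 3

Write $H=H(X)$.

**Lower bound.** Take $\lambda$ attaining $H$. For each $i$ with $R=R_i(\lambda)>0$, take a set $Q_i(x,R)$ witnessing this value. Its pairwise distances lie in $[R/4,\,10R/4]$, and the logarithm of its size is at least $(R/4)^2/(\lambda/16)$. Fix one point in every other factor. Lemma 1, with $a=10$ and rate $\lambda/16$, gives $\rho(X)\ge H/40$.

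**Upper bound.** Assume $|X|\ge2$. Every point of $X_i$ is within distance $R/4$ of the maximal subset chosen for $R$. This has two consequences for $x\in X_i$.

- **(F1)** The balls of radius $R/2$ centered at the points of $Q_i(x,R)$ cover $X_i\cap\mathbb B(x,R)$.
- **(F2)** If some point of $X_i$ has distance in $(R/2,R]$ from $x$, then $|Q_i(x,R)|\ge2$. Hence $R_i(R^2)\ge R$.

In the situation of (F2), factor $i$ contributes at least $1$ at the rate $R^2$. Thus $H\ge1$. Moreover, for each $R$, at most $H$ factors contain a pair of points with distance in $(R/2,R]$.

Let $S\subseteq X$ have diameter $\Delta>0$, and fix $p\in S$. Choose $\lambda$ with
$$\frac{\Delta^2}{64H}<\lambda\le\frac{\Delta^2}{16H},$$
and put $r_i=R_i(\lambda)$. For every $R>r_i$ and $x\in X_i$, we have $|Q_i(x,R)|<2^{R^2/\lambda}$.

Starting from any $R>r_i$, apply (F1) at the radii $R,R/2,\dots$ until the radius equals $r_i$ or falls below $1$. In the latter case, each ball contains no point of $X_i$ except its center. Since $R^2+R^2/4+\cdots=\frac43R^2$, we obtain a cover of $X_i\cap\mathbb B(p_i,R)$ by at most $2^{(4/3)R^2/\lambda}$ balls of radius $r_i$. Fix these covers.

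We attach a *record* to each $q\in S$. For every $i$ with $\|q_i-p_i\|>r_i$, it lists the index $i$, the radius $R$ with $R/2<\|q_i-p_i\|\le R$, and a ball of the corresponding cover that contains $q_i$. All points with the same record lie within distance
$$\Big(\sum_ir_i^2\Big)^{1/2}\le\sqrt{\lambda H}\le\Delta/4$$
of a common point. So they form a set of diameter at most $\Delta/2$, and it remains to count the records.

For a listed radius, (F2) gives $1\le\log|Q_i(p_i,R)|<R^2/\lambda$. Hence $R^2=4^{j_i}\lambda$ for an integer $j_i\ge1$. Summing over the listed indices,
$$\sum_i4^{j_i}\le4\Delta^2/\lambda<256H.$$
Give the record the weight $2^{-2\sum_i4^{j_i}}$, which is at least $2^{-512H}$.

Let $J_i$ be the set of values of $j_i$ that occur in some record. Each integer $j$ belongs to at most $H$ of the sets $J_i$. So the total weight of all distinct records is at most
$$\prod_i\Big(1+\sum_{j\in J_i}2^{(4/3)4^j}\,2^{-2\cdot4^j}\Big)\le\exp\Big(H\sum_{j\ge1}2^{-(2/3)4^j}\Big)\le2^H.$$
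Therefore there are at most $2^{513H}$ records. $\square$

## B The Proof of Theorem 2

In parts (a)–(c), we apply Lemma 5 to a star with $v+\ell$ tables.

**Part (a).** For every $\epsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with clique number at least $n^{1-\epsilon}$ from those with clique number at most $n^\epsilon$ [20].

Let the items be the vertices, with distinct colors, and let the words lie in $\{0,1\}^n$. The item $u$ requires $\sigma_u=1$, and it requires $\sigma_w=0$ for each non-neighbor $w\ne u$. The items accepting a word form a clique. Conversely, all members of a clique accept its indicator word. So the value equals the clique number.

Lemma 5 gives $\rho\ge\frac{1-\epsilon}2\log n$ in one case and $\rho\le2\epsilon\log n$ in the other. The gap exceeds any given constant when $\epsilon$ is small.

**Part (b).** We use two known results.

*Lin's reduction* [13]. Let $k\equiv5\pmod6$ and $v=\binom k2$. Let $G$ be an $n$-vertex graph, where $n$ exceeds a suitable computable function of $k$. In polynomial time one can construct a bipartite graph with sides $\Sigma$ and $U$ such that:

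- if $G$ has a $k$-clique, some $v$ vertices of $\Sigma$ have at least $n^{6/(k+1)}$ common neighbors;
- otherwise, any $v$ distinct vertices of $\Sigma$ have at most $(k+1)!$ common neighbors.

*Perfect hash families* [16]. For a finite set $Y$ and an integer $r$, one can construct in time $2^{O(r)}\operatorname{poly}(|Y|)$ a family of maps $Y\to[r]$ such that every $r$-subset of $Y$ is mapped bijectively by some member.

Given an instance $(G,k)$ of Clique, add at most five universal vertices to make $k\equiv5\pmod6$, and apply Lin's reduction. For each map $f:\Sigma\to[v]$ in a perfect hash family, form a list system with items $U$, distinct colors, and
$$A_j(u)=\{a\in\Sigma\mid a\text{ is adjacent to }u\text{ and }f(a)=j\}.\tag{4}$$
A word that is accepted by some item consists of $v$ distinct vertices. It is accepted exactly by their common neighbors.

By Lemma 5, if $G$ has a $k$-clique, some $f$ gives $\rho\ge\frac3{k+1}\log n$. Otherwise, every $f$ gives $\rho\le2\log((k+1)!)$.

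Here $M\le n^{O(1)}$, with an exponent independent of $k$. An algorithm with ratio $o(\log M)$ therefore separates the two cases once $n$ exceeds a computable function of $k$. Smaller instances are solved by exhaustive search. This puts Clique in FPT.

**Remark 2.** Part (b) holds even for entries of $O(\log M)$ bits. In Lemma 5, replace the first $v$ layers by their sum, so that only three layers remain. The fiber of the new layer lies in $\mathbb R^v$ and has dimension $O(v)$. The bound on $\rho$ in the negative case is still a function of $k$ alone.

**Part (c).** Let $\epsilon\le1$ and $\gamma$ be the constants of Gap-ETH, and put $C=40/\epsilon$. Given a formula with a large number $v$ of variables, let $\mu$ be the least positive integer with $\mu\,t(2^\mu)\ge Cv$. Write $t=t(2^\mu)$. By regularity,
$$Cv\le\mu t\le4Cv.$$
Put $a=\lceil\mu/C\rceil$ and $L=\lceil3a/\epsilon\rceil$, and note that $at\ge v$.

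Draw $2^a$ independent samples, each consisting of $L$ independent uniformly random clauses. An item of color $i$ is an assignment to the variables of the $i$-th sample that satisfies all its clauses. It accepts the words of $\{0,1\}^v$ that extend it. Thus the value of the system is the largest number of samples satisfied by one assignment.

If the formula is satisfiable, the value is $2^a$. In the negative case, a fixed assignment satisfies a sample with probability at most $e^{-\epsilon L}\le2^{-3a}$. So the value is at least $t$ with probability at most
$$2^v\cdot2^{at}\cdot2^{-3at}\le2^{-v}.$$
By Lemma 5, we get $\rho\ge\mu/(2C)$ in the first case and, with high probability, $\rho\le2\log t$ in the second.

Each table has at most $2^{1+a+3L}\le2^{\mu/4+O(1)}$ tuples. The number of tables is $v+2^a\le\mu2^{\mu/4+O(1)}$. Add unused colors until $s=2^{\lfloor\mu/2\rfloor}$. Then add tuples with fresh keys to one table until $N=2^{\lceil\mu/2\rceil}$; these tuples do not change the join. Now $M=2^\mu$, and $d,b\le M$.

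If $c<1/(4C)$, the assumed algorithm outputs at most $2c\mu<\mu/(2C)$ in the second case, so it separates the two cases. The total time is
$$2^{O(\mu)}+2^{c\mu t}\le2^{O(Cv/t_0)}+2^{4cCv}.$$
For small $c$ and large $t_0$, this is $O(2^{\gamma v})$, contradicting Gap-ETH.

**Part (d).** Let $X,Y\subseteq\{0,1\}^v$ be an instance of Orthogonal Vectors, with $v=O(\log n)$. The items are the elements of the disjoint union of $X$ and $Y$, numbered from $1$ to $2n$.

- An item $x\in X$ has side $z(x)=0$ and accepts only the word $x$.
- An item $y\in Y$ has side $z(y)=1$ and accepts the words that vanish wherever $y$ equals $1$.

Some word is accepted by items of both sides if and only if there is an orthogonal pair.

Take $m$ stars on disjoint features. Star $i$ has the key $\kappa_i$ and the other features $x_{i,1},\dots,x_{i,v},z_i$. Let $\Omega$ consist of the sequences $(u_i,\sigma_i)_{i\le m}$ in which $u_i$ accepts $\sigma_i$ for every $i$. Apply Lemma 4 with the following layers, in this order:

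1. the $mv$ layers $\sigma_{i,j}e_{x_{i,j}}$;
2. the single layer $\sum_iz(u_i)e_{z_i}$;
3. the $m$ layers $u_ie_{\kappa_i}$.

Given the keys, the letters are chosen independently from their lists. So the resulting set is the join of its projections onto the tables. This join is acyclic, with $N\le4n$ and $s,d,b\le\operatorname{poly}(m,\log n)$. The tables can be written down in time $n\operatorname{poly}(m,\log n)$.

The fibers in the first and third groups lie on lines. If there is no orthogonal pair, the words determine the sides. The fibers of the middle layer are then single points, and $\rho\le2$. If there is an orthogonal pair, one fiber of the middle layer is $\{0,1\}^m$. Its dimension is at least $m/16$ by Lemma 1, so $\rho\ge m/32$.

Take $m=\lceil n^\eta\rceil$, where $\eta>0$ is small in terms of $\epsilon$ and the degree of the polynomial in the running time. We may assume $\epsilon<1$. An algorithm with ratio $M^{o(1)}$ then separates the two cases in total time $O(n^{2-\epsilon/2})$, contradicting OVH. $\square$

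## C The Proof of Theorem 3

Suppose that every component has cover number at most $r$. For each component, find at most $r$ covering tables by exhaustive search. Enumerate the at most $N^r$ choices of their tuples, and keep the choices that form a join result of the component. Then $P$ is the Cartesian product of these explicit sets. By Lemma 3, $513H(P)$ has ratio $40\cdot513$, and it is computable in polynomial time.

Now suppose that the cover numbers are unbounded. Connect two features if they occur in a common table. For an acyclic schema, this graph is chordal, and each of its cliques lies in a table [2]. Chordal graphs are perfect. So the cover number of a component equals its largest number of independent features, and these numbers are unbounded on $\mathcal C$.

Assume that an algorithm has ratio $\alpha$, an integer. Given $(G,k)$, apply Lin's reduction as in Appendix B. Put $K=(k+1)!$ and $\ell=K^{4\alpha}+1$. We may assume $n^{6/(k+1)}\ge\ell$, since otherwise $n$ is bounded in terms of $k$.

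Enumerate $\mathcal C$ until a schema appears that has a component with $v+\ell$ independent features. This takes time depending only on $k$. Fill each table outside this component with one all-zero tuple.

Take perfect hash families of maps $f:\Sigma\to[v]$ and $\chi:U\to[\ell]$. For each pair $(f,\chi)$, apply Lemma 5 to the chosen component, with the lists (4) and the coloring $\chi$.

If $G$ has a $k$-clique, some pair gives value $\ell$, and hence $\rho\ge\frac12\log\ell>2\alpha\log K$. Otherwise, every pair gives $\rho\le2\log K$, and every output is at most $2\alpha\log K$. So Clique is in FPT. $\square$

## D Computational Complexity

Tables are sets, so $\log N=O(db)$. Sorting therefore costs only a factor polynomial in $d$, $b$, $t$ and $\log s$. All squared distances are integers bounded by $\Gamma=d\,4^{b+1}$.

**Computing $H^*$.** The inequality $|Q_i(x,R)|\ge2$ requires $2/5\le R\le4\sqrt\Gamma$. Hence no factor contributes when $\lambda<1/(7\log(2N))$. For $\lambda\ge16\Gamma$, the radii $R_i(\lambda)$ no longer change, so the sum can only decrease. Thus only $\operatorname{poly}(d,b)$ values of $R$ and $\lambda$ matter.

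For each table and each $R$, the greedy maximal subsets and all the counts $|Q_i(x,R)|$ take $O(N^2)$ distance computations, summed over all keys. For each $\lambda$, one bottom-up pass over $\mathcal T$ finds a join result of maximum total weight. The total time is $N^2\operatorname{poly}(s,d,b)$.

**Computing $g_t$.** By (1), a spread block requires $1/1025\le\delta\le\Gamma$. This leaves $O(b+\log d)$ scales. Fix one of them. A *state* of node $i$ consists of:

- a sequence of $t$ tuples of $T_i$;
- a mark saying whether $i\in Z$, where $i\in Z$ is allowed only if the $t$ tuples have the same key;
- if $i\notin Z$, one counter for each pair $j<j'$. It holds $w_I(p_j,p_{j'})$, truncated at $1024s+1$, where $I$ is the part of the block of $i$ inside the subtree of $i$.

The *score* of a state is the largest number of spread blocks that lie in the subtree of $i$ and do not contain $i$. The maximum is over all consistent choices of tuples and marks in this subtree that realize the state.

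A state of a child is compatible with the tuples at $i$ if corresponding tuples agree on the shared features. To process $i$, choose its tuples, its mark, and a compatible state for each child, and add the children's scores. There are two cases.

- If $i\notin Z$, its counters are its own rounded distances plus the counters of its children outside $Z$, truncated as above.
- If $i\in Z$, the block of each child outside $Z$ is complete. Add $1$ for each such child whose counters all lie in $[s,1024s]$.

Keep the best score for each state. At the root, complete the last block in the same way if the root is outside $Z$. By induction on the subtrees, the best final score over all scales is $g_t$.

Each node has $N^ts^{O(t^2)}$ states. Before processing a parent, group the states of each child by their shared feature values, mark and counters, and retain the best score in each group. Each sequence of parent tuples then needs only $s^{O(t^2)}$ lookups and combinations. Summing over the nodes, the scales, and the indices $2,\dots,t$ gives the time $N^ts^{O(t^2)}\operatorname{poly}(d,b)$ stated in Theorem 1.
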